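# A SHORT PROOF OF STRONG CONVERGENCE FOR GENERALIZED NETWORKS WITH POSITIVE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Degenerate pivots can make the primal simplex method cycle. For generalized networks with positive multipliers and positive capacities, Elam, Glover and Klingman prevented this by using only "strongly convergent" bases. This paper gives a short, self-contained proof of their result. Starting from such a basis, (1) their choice of outgoing arc preserves strong convergence and no other choice does, (2) the node potentials changed by a pivot all move in the same direction, which is upward if the pivot is degenerate, and (3) the algorithm terminates however the profitable incoming arcs are chosen. The proof works with rows of the basis inverse. It needs no classification of the ways in which two predecessor paths can meet, and no lexicography or perturbation.

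## 1. INTRODUCTION

In a generalized network (GN), flow is multiplied by a constant as it crosses an arc. We consider positive multipliers throughout. For pure networks, where all multipliers equal 1, Cunningham [3] prevented cycling by choosing the outgoing arc according to its position on the pivot cycle. Elam, Glover and Klingman [4] extended this approach to GN problems with their strongly convergent (SC) algorithm. Their main result is Theorems 3 and 4 of [4], and it is proved here in full under the same numbers.

The difficulty is that a GN pivot does not take place on a single cycle. It involves two predecessor paths, which may be disjoint, may merge, or may enter one loop at different nodes. The proof in [4] computes the representation of the incoming arc in each configuration and carries these cases through both theorems. Orlin [7] later showed that the SC rule selects the same outgoing variable as the lexicographic rule. He also proved a monotonicity property of GN bases, which reflects the fact that no row of a basis inverse has entries of both signs. See also Arantes, Birge and Murty [2].

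The purpose of this paper is to remove the case analysis. A row of the basis inverse is always supported on a tree, whatever the configuration of the two paths. Three short steps follow from this.

1. The row of the outgoing arc shows that any new loop has gain greater than 1.
2. The signs of the updated rows show that the arcs whose flows change form initial segments of the two paths.
3. These segments can be joined into one list, to which the pure network argument applies.

The simplification lies in steps 1 and 2, and the tools are known. Mirror arcs and SC bases come from [4], and the path reversal of Theorem 1 comes from [6]. The sign property in Remark 1 is that of [2, 7]. Telescoping node weights along a path is the usual scaling device for generalized networks (see [5]). Step 3 follows Cunningham's argument [3], of which [1] gives a textbook account. None of these results is assumed below.

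## 2. PROBLEM STATEMENT

The GN problem is

$$\text{minimize } cx \quad\text{subject to}\quad Ax=b,\quad l\le x\le u,$$

where $l_f<u_f$ for every column $f$ and bounds may be infinite. The problem in [4] has $l=0$ and $u>0$.

The rows of $A$ are the nodes $1,\dots,m$, with unit vectors $E^1,\dots,E^m$. We add a node $0$ and put $E^0=0$. Each column is an *arc* $f=(i,j)$, with tail $i$, head $j\ne i$ and *multiplier* $a_f>0$:

$$A_f=a_fE^j-E^i .$$

Slack and surplus variables are the arcs $(0,j)$ and $(i,0)$ with multiplier 1. Every row vector $\rho$ is extended by $\rho(0)=0$, so that

$$\rho A_f=a_f\,\rho(j)-\rho(i). \tag{1}$$

## 3. BACKGROUND

The *mirror* of $f=(i,j)$ is the arc $f^*=(j,i)$ obtained by the substitution $x_{f^*}=-a_fx_f$. It has column $-A_f/a_f$, multiplier $1/a_f$, cost $-c_f/a_f$ and bounds $-a_fu_f\le x_{f^*}\le -a_fl_f$. Mirroring an arc leaves the problem unchanged and interchanges the roles of the two bounds. We may therefore keep every nonbasic arc at its lower bound.

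A set $B$ of $m$ arcs is *oriented* if each of the nodes $1,\dots,m$ is the head of exactly one of them. We also write $B$ for its matrix. The arc of $B$ with head $j$ is called *arc $j$*, and its tail is the *predecessor* $\mathrm{pr}(j)$.

The *predecessor path* $P_j$ is the sequence $j,\ \mathrm{pr}(j),\ \mathrm{pr}(\mathrm{pr}(j)),\dots$, stopped just before it reaches $0$ or repeats a term. It can be read as a sequence of nodes or of arcs. The path $P_0$ is empty.

A *loop* is a directed cycle of $B$, and its *gain* is the product of its multipliers. An oriented set is *proper* if every loop has gain greater than 1.

In the language of [4], "oriented" means having a rooted loop orientation, and the gain is the reciprocal of the loop factor. The basic self-loops of [4] are here arcs leaving node $0$, so they do not count as loops.

## 4. BASIS

### 4.1 Rows of the Basis Inverse

For an arc $s$ of $B$, let $T_s=\{j: s\in P_j\}$. This is the node set of the tree cut off by deleting arc $s$.

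**Remark 1:** A proper set $B$ is a basis. The row $\rho_s$ of $B^{-1}$ belonging to arc $s$ is positive on $T_s$ and zero elsewhere.

**Proof:** For $j\in T_s$, let $1/w(j)$ be the product of the multipliers of the arcs preceding $s$ in $P_j$. In particular $w(s)=1$. Put $w=0$ outside $T_s$.

For $j\ne s$, the nodes $j$ and $\mathrm{pr}(j)$ lie both inside or both outside $T_s$, and $a_jw(j)=w(\mathrm{pr}(j))$. Thus $wA_j=0$.

The remaining product $wA_s=a_s-w(\mathrm{pr}(s))$ equals $a_s(1-1/g)$ if $s$ lies on a loop of gain $g$, and equals $a_s$ otherwise. It is therefore positive. The rows $\rho_s=w/(wA_s)$, one for each $s$, form the inverse of $B$. ∎

**Remark 2:** Mirroring a nonempty set of arcs of a proper basis never gives a proper basis.

**Proof:** Mirroring arc $s$ multiplies its row of the inverse by $-a_s$, which produces a negative entry. Apply Remark 1. ∎

### 4.2 Exchange Steps

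Fix a proper basis $B$ and a nonbasic arc $e=(p,q)$. By (1), its representation $y=B^{-1}A_e$ satisfies

$$y_s=a_e\,\rho_s(q)-\rho_s(p). \tag{2}$$

Put $Q=\{s:y_s>0\}$ and $P=\{s:y_s<0\}$. By (2) and Remark 1, $Q\subseteq P_q$ and $P\subseteq P_p$.

Replacing $e$ by $e^*$ interchanges $p$ with $q$ and $P$ with $Q$. It therefore suffices to prove the next two theorems for $Q$.

**Theorem 1:** If $s\in Q$, then replacing $s$ by $e$ and mirroring the arcs that precede $s$ in $P_q$ gives a proper basis $B_s$. If $s\in P$, the same holds with $e^*$ and $P_p$ in place of $e$ and $P_q$.

**Proof:** Let $P_q$ begin $q=j_0,j_1,\dots,j_k=s$. After the exchange, node $j_0$ is entered by $e$, and node $j_i$ is entered by the mirror of arc $j_{i-1}$ for $1\le i\le k$. All other nodes keep their arcs, so $B_s$ is oriented.

Tracing the new predecessors from any mirrored arc leads to $e$. Hence a loop of $B_s$ that avoids $e$ is a loop of $B$, and has gain greater than 1.

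Now suppose a loop of gain $g$ contains $e$. Its other arcs form a directed path from $q$ to $p$. Each of them is an arc of $B$ other than $s$, or the mirror of one, so its column is annihilated by $\rho_s$. By (1), each such arc $f=(i,j)$ satisfies $\rho_s(i)=a_f\rho_s(j)$. Applying this along the path gives $a_e\rho_s(q)=g\rho_s(p)$, and (2) becomes

$$0<y_s=(g-1)\,\rho_s(p). \tag{3}$$

Since $\rho_s(p)\ge0$, we have $g>1$. ∎

**Theorem 2:** $Q$ is an initial segment of $P_q$, and $P$ is an initial segment of $P_p$.

**Proof:** Let $s\in Q$, let $t$ precede $s$ in $P_q$, and put

$$\sigma=(y_t/y_s)\,\rho_s-\rho_t. \tag{4}$$

This vector annihilates $A_e$ and every column of $B$ other than $A_s$ and $A_t$. The basis $B_s$ omits $s$ and contains $t^*$, and $\sigma A_{t^*}=1/a_t$. So $a_t\sigma$ is a row of $B_s^{-1}$, and $\sigma\ge0$ by Theorem 1 and Remark 1. Since $\rho_s\ge0$ and $\rho_t(t)>0$, this forces $y_t>0$. ∎

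Now arrange the arcs whose flows change in one list:

$$W=(\,P\text{ in the reverse of its order in }P_p,\quad e,\quad Q\text{ in its order in }P_q\,).$$

Increasing $x_e$ by $\delta$ changes each basic flow $x_j$ by $-\delta y_j$. Call a member of $W$, or its mirror, *rising* or *falling* according as its flow is an increasing or a decreasing function of $\delta$. Thus $e$ and the arcs of $P$ are rising, the arcs of $Q$ are falling, and mirroring interchanges the two kinds. Put $B_e=B$.

**Corollary 1:** For each $s\in W$, the basis $B_s$ is the only proper orientation of $(B\cup\{e\})\setminus\{s\}$. In it, the members of $W$ before $s$ are rising, those after $s$ are falling, and the arcs outside $W$ are as in $B$.

**Proof:** If $s=e$, nothing is mirrored. Otherwise, by Theorems 1 and 2, the mirrored arcs are exactly those strictly between $e$ and $s$ in $W$, together with $e$ when $s\in P$. Uniqueness is Remark 2. ∎

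## 5. THE SC ALGORITHM

### 5.1 Definitions

An arc has *lower leeway* if its flow exceeds its lower bound. An *SC basis* is a proper basis, with a feasible basic solution, in which every basic arc has lower leeway.

When $l=0$, an SC basis can always be supplied by artificial arcs, as in [4]. Give each node $j$ an arc $(0,j)$ with multiplier 1 and flow $b_j$. Its bounds are $[0,\infty)$ if $b_j>0$ and $(-\infty,0]$ otherwise. Any artificial arcs are regarded as part of the problem. An optimum in which they carry no flow solves the original problem.

From an SC basis $B$, an iteration proceeds as follows.

1. Compute the *node potentials* $\pi=c_BB^{-1}$.
2. Choose any nonbasic arc $e$ with $\alpha=\pi A_e-c_e>0$. If there is none, stop: the flow is optimal.
3. Increase $x_e$ by the largest $\delta\ge0$ that keeps all flows within their bounds. The cost falls by $\alpha\delta$. If $\delta=\infty$, stop: the problem is unbounded. Otherwise call an arc of $W$ *blocking* if it is rising and now at its upper bound, or falling and now at its lower bound.
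4. Take the **last blocking arc of $W$** as the outgoing arc $s$, and replace $B$ by $B_s$.

A blocking arc exists because $\delta$ is maximal, and mirroring does not affect whether an arc is blocking. Step 4 selects the last blocking arc of $Q$ if there is one. Otherwise it selects the first blocking arc in the sequence consisting of $e$ followed by $P$ in path order. This is exactly the rule of [4].

A pivot is *degenerate* if $\delta=0$.

**Remark 3:** In a degenerate pivot from an SC basis, every blocking arc lies in $P$.

**Proof:** The arcs of $Q$ have lower leeway, and $x_e=l_e<u_e$. ∎

### 5.2 Maintaining the SC Structure

**Theorem 3:** Let $B$ be an SC basis and let $s$ be a blocking arc. If $s$ is the last blocking arc of $W$, then $B_s$ is an SC basis. If it is not, then no orientation of $(B\cup\{e\})\setminus\{s\}$ is an SC basis.

**Proof:** By Corollary 1, we need only decide which arcs of $B_s$ have lower leeway.

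Arcs outside $W$ have it, since their flows and directions are unchanged.

Arcs before $s$ also have it. If $\delta>0$, their flows have risen from feasible values. If $\delta=0$, then $s\in P$ by Remark 3, so they are arcs of $P$ with unchanged flows and directions.

An arc after $s$ is falling, so it lacks lower leeway exactly when it is blocking.

Hence $B_s$ is an SC basis if and only if no blocking arc follows $s$. ∎

The simplex method allows only blocking arcs to leave, but forcing out another basic arc $s\in W$ would not help. Such an arc is at a bound only if $\delta=0$ and $s\in Q$, and then $B_s$ contains $e$ at its lower bound.

### 5.3 Convergence Properties

**Theorem 4:** In a pivot of the SC algorithm with outgoing arc $s$:

(1) If $s\in Q$, the potentials strictly decrease on $T_s$ and are unchanged elsewhere.

(2) If $s\in P$, the potentials strictly increase on $T_s$ and are unchanged elsewhere.

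(3) If $s=e$, no potential changes.

Every degenerate pivot raises at least one potential and lowers none. Started from any SC basis, the algorithm stops after finitely many pivots, whatever choices are made in step 2.

**Proof:** If $s=e$, the basis is unchanged. Otherwise the new potentials are

$$\pi'=\pi-(\alpha/y_s)\,\rho_s ,$$

because this vector satisfies $\pi'A_f=c_f$ for $f=e$ and for every arc $f\neq s$ of $B$, and hence for their mirrors. Statements (1) and (2) now follow from Remark 1.

By Theorem 3, every basis visited is an SC basis. By Remark 3, every degenerate pivot therefore falls under statement (2). So each pivot either lowers the cost, or preserves the cost and raises $\sum_j\pi(j)$. Both quantities are determined by the set of basic variables and the bounds at which the nonbasic variables stand. There are finitely many such configurations, and none can recur. ∎

## 6. COMPARISON WITH EARLIER PROOFS

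The proof in [4] solves the linear system along a predecessor path and its loop, introduces three junction nodes, and determines the sign of $y$ on each segment between them. It then treats these segments separately, once for the gain of the new loop and again for the potentials. It also quotes the reorientation theorem of [6]. Here the representation $y$ is never solved for and no junction node is defined. Equation (3) settles every new loop, equation (4) settles the form of $P$ and $Q$, and the potentials need only the ordinary simplex update.

A lexicographic proof, in the spirit of [2, 7], also starts from the signs of the basis inverse. It must identify SC bases with lexicographically feasible ones and invoke the lexicographic theorem for bounded variables. This gives termination and the existence of a unique admissible outgoing arc. To reach Theorem 3, it must still show that this arc is the one named by the combinatorial rule. The present proof identifies the arc directly, after which the lexicographic steps are unnecessary. This comparison concerns the method of proof, as the full texts of [2, 7] were not available for a line-by-line comparison.

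## 7. LIMITS OF GENERALITY

The hypotheses are those of [4], except that general lower bounds are allowed. Positive multipliers are needed for Remark 1, and the condition $l<u$ is needed for Remark 3. As in [4], the theorems do not cover columns with two nonzero entries of the same sign, and they give no polynomial bound on the number of pivots.
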